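# Beyond Majority Vote: The Sharp Information Gain of Unsupervised Prediction Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Language model (LM) predictions can be repaired without labels by consulting the predictions on nearby samples in an embedding space. The guarantee behind this idea, due to Guha et al., bounds the information that a majority vote over $k$ neighbors adds to the LM's own prediction. That bound is negative for small $k$, weakens as prompts are added, and treats the neighbors as independent given the label. We ask how much information smoothness of the embedding actually guarantees. Suppose a neighbor shares the label with probability $M>1/2$, and let $\Psi_p(r)$ be the gain from one extra vote that has correlation $r$ with the label. We show that (1) under the original assumptions the bound can be replaced by a strictly larger one that is attained; (2) without independence between neighbors or prompts, the worst-case gain of majority vote tends to $\Psi_p((4M-3)_+)$, which is zero for $M\le 3/4$; (3) the best worst-case gain of any smoothing rule is $\Psi_p(2M-1)-C/k+o(1/k)$, with an explicit constant and an explicit optimal rule; and (4) the best single vote in $\{-1,0,1\}$ falls short of $\Psi_p(2M-1)$ by $\Theta(k^{-1/2})$.

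## 1 Introduction

Prompted LMs are a cheap substitute for expert annotators, but finding their mistakes usually requires the very labels they were meant to replace. Embroid [1] avoids this cost. It retrieves the $k$ nearest neighbors of each sample in an embedding space, takes a majority vote over the LM's predictions on them, and passes that vote to a weak supervision model as an additional source.

The main theorem of [1] explains the benefit through a lower bound on the *information gain* of the extra votes. Ideally such a bound would have three properties. It should follow from smoothness of the embedding, without independence between neighbors. It should be positive whenever a gain can be guaranteed. And it should be tight, so that it can be used to choose between smoothing rules. The existing bound has none of these properties. In particular, neighbors share a region of the embedding space and are therefore dependent even given the label. Section 5 shows that this can make the bound fail on a two-cluster example.

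We determine the guarantee that does hold. In an i.i.d. dataset, the neighbors are independent given the mean label of their neighborhood, and smoothness constrains only the expectation of this hidden mean. Conversely, every law of the hidden mean with the right expectation is approached by actual nearest-neighbor problems. The worst-case gain is then the value of a game between the smoothing rule and the law of the hidden mean, and we solve this game to second order in $1/k$.

This paper contributes (1) a sharp form of the theorem of [1] under its own assumptions; (2) the worst-case gain of majority vote once independence is removed; (3) the optimal worst-case gain over all rules, within factors depending only on the LM's confidence for every $k$, and with the exact $1/k$ term for large $k$; and (4) the optimal rate for a single three-valued vote.

## 2 Related work

**Weak supervision with embeddings.** Our starting point is Theorem 5.2 of [1], and we know of no later sharpening of it. Its precursor [2, Theorem 2] bounds the gain from extending one source by a term of the form $2(1-p)^2r^2$, which is the first term in the series of our $\Psi_p(r)$. Other analyses bound classification error through label propagation [4] or expansion conditions [5].

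**Aggregating votes.** For independent voters, sharp error bounds are known [6, 7]. Voters who are independent given a latent accuracy were studied by Ladha [8], and Liu [9] gives sharp moment bounds on the accuracy of their majority. The envelope argument in Theorem 5.2 is of that kind. It is also known that dependence can ruin a majority [10, 11], and that following a single source, a random voter or a truncated mean is robustly optimal in various decision problems [12, 13, 14]. These works anticipate the contrast between $4M-3$ and $2M-1$ at the level of accuracy. To our knowledge, the exact $1/k$ term for information gain, the rule that attains it, and the $k^{-1/2}$ barrier for three-valued votes are new.

**Divergence inequalities.** Lemma B.4 adapts the method of Nishiyama and Sason [15], who integrate a $\chi^2$ bound along a path of mixtures. We also use the variational formula for relative entropy in the form of [16], and the idea of least favorable pairs from robust testing [17].

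## 3 Problem setup and background

**Problem setup.** We draw a sample $x_0$ and $n>k$ further samples i.i.d. Each sample has a label $y\in\{\pm1\}$, a Euclidean embedding $E(x)$, and predictions $\lambda(x)\in\{\pm1\}^m$ from $m$ prompts. Let $x_1,\dots,x_k$ be the nearest neighbors of $x_0$ among the other samples, listed in uniformly random order. Ties in distance are broken by i.i.d. uniform marks. Write $y_j$ for the label of $x_j$. We make two assumptions.

* **(A1) Prediction noise.** Given $y=\pm1$, the vector $\lambda(x)$ is independent of $E(x)$ and has law $W_\pm$, where $W_-(v)=W_+(-v)>0$. Prompt $i$ has accuracy $(1+a_i)/2$ with $a_i>0$.
* **(A2) Smoothness.** For some $M\in(1/2,1)$ and both $c\in\{\pm1\}$, we have $\Pr(y_1=c\mid y_0=c)\ge M$. We put $\mu=2M-1$.

The proof in [1] also uses symmetric noise whose rate does not depend on location. Unlike [1], we allow the prompts to be dependent given the label. Condition (A2) is the inequality that [1] draws from its metric notion of smoothness, with $M=M_E(\varepsilon_k)$. Our worst-case examples satisfy the metric notion too.

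**Information gain background.** A *rule* $S$ is a finitely valued, possibly randomized function of $\lambda(x_1),\dots,\lambda(x_k)$. Let $P_\pm$ be its law given $y_0=\pm1$. As in [1], take $y_0=1$, and put $p=\Pr(y_0=1\mid\lambda(x_0))\in(0,1)$ and $q=1-p$. Since $S$ and $\lambda(x_0)$ are independent given $y_0$, the pointwise information gain analyzed in [1, Appendix C.2] is

$$
G(S)=\mathbb E\Big[\log\frac{\Pr(y_0=1\mid\lambda(x_0),S)}{p}\,\Big|\,y_0=1,\lambda(x_0)\Big]=\mathrm{KL}(P_+\,\|\,pP_++qP_-).\tag{1}
$$

A *symmetric bit of correlation $r$* equals $y_0$ with probability $(1+r)/2$ under either label. Its gain is

$$
\Psi_p(r)=\frac{1+r}{2}\log\frac{1+r}{1+(p-q)r}+\frac{1-r}{2}\log\frac{1-r}{1-(p-q)r}.
$$

This function increases from $0$ to $\Psi_p(1)=\log(1/p)$, the largest possible gain. It satisfies $\Psi_p(r)\ge2q^2r^2$ (Lemma B.3).

Let $\gamma_i>1/2$ be the neighborhood accuracy of prompt $i$, and put $\xi_i=\exp(-2k(\gamma_i-1/2)^2)$. For points on which the LM errs, that is, for $p\le1/2$, Theorem 5.2 of [1] states that the vector $\lambda_{\rm sm}$ of majority votes satisfies

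$$
G(\lambda_{\rm sm})\ge 2q\Big[\prod_{i=1}^m(1-\xi_i)-\frac12\Big].\tag{2}
$$

To discuss tightness, fix $p,M,W_\pm$ and $k$. Let $\Gamma_k(S)$ be the infimum of (1) over all distributions, embeddings and sample sizes satisfying (A1) and (A2). Let $\Gamma_k^*=\sup_S\Gamma_k(S)$.

## 4 Smoothing rules

Define

$$
R(v)=\frac{W_+(v)-W_-(v)}{W_+(v)+W_-(v)},\qquad \rho=\sum_vW_+(v)R(v),\qquad \kappa=\sum_v\frac{(W_+(v)-W_-(v))^2}{W_+(v)}.
$$

Both $\rho\in(0,1)$ and $\kappa>0$ measure the joint quality of the prompts. For one prompt, $\rho=a_1^2$. For independent prompts, $1+\kappa=\prod_i(1+3a_i^2)/(1-a_i^2)$. We compare four rules.

1. The **majority vote** analyzed in [1] is $\lambda_{\rm sm}[i]=\operatorname{sign}\sum_{j=1}^k\lambda_i(x_j)$, with value $0$ at a tie.
2. The **soft vote** is $Z=\frac1{k\rho}\sum_{j=1}^kR(\lambda(x_j))$.
3. The **random-threshold vote** is $\operatorname{sign}(Z-U)$, where $U$ is independent and uniform on $[-1,1]$.
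4. The **refined vote** is
$$
Z^*=\frac{1+Z}{2}Z_++\frac{1-Z}{2}Z_-,\qquad Z_\pm=\pm\Big[1-\frac{2}{k\kappa}\sum_{j=1}^k\Big(\frac{W_\mp(\lambda(x_j))}{W_\pm(\lambda(x_j))}-1\Big)\Big].
$$

Each of $Z,Z_+,Z_-$ is an unbiased estimate of the mean label of the neighborhood. The estimate $Z_\pm$ is designed for neighborhoods that are nearly pure in class $\pm1$, and $Z^*$ interpolates between the two.

No rule depends on $p$ or $M$. For one prompt, $Z^*=Z$ is a multiple of the plain average of the neighbors' predictions, so it amounts to omitting Embroid's thresholding step. For three or more independent prompts, $W_\pm$ is what the triplet method [3] estimates.

## 5 Theoretical analysis

We first sharpen (2) under its own assumptions, and then remove them. All proofs are in Appendix B. Let $g_k(b)$ be the expected sign of a sum of $k$ i.i.d. signs of mean $b$.

**Information gain with independent neighbors.** The first result uses the independence assumptions of [1] in place of (A1) and (A2).

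**Theorem 5.1.** *Suppose that, given either value of $y_0$, the vote $\lambda_{\rm sm}$ is independent of $\lambda(x_0)$, and for each $i$ the $k$ neighbor predictions of prompt $i$ are independent and equal $y_0$ with probability at least $\gamma_i>1/2$. Put $b_i=2\gamma_i-1$.*

*(a) We have*
$$
G(\lambda_{\rm sm})\ge\Psi_p\big(\max_ig_k(b_i)\big)\ge\Psi_p\Big(\sqrt{1-\min_i\xi_i}\Big).
$$
*For every $p\le1/2$, the last expression is strictly larger than the right side of (2).*

*(b) Suppose also that the $m$ votes are independent given $y_0$ and that $P_-(v)=P_+(-v)$, as in the graphical model of [1]. Then $G(\lambda_{\rm sm})$ is at least the gain of $m$ independent symmetric bits with correlations $g_k(b_i)$. Equality holds when $k$ is odd and the accuracies equal $\gamma_i$. In particular,*
$$
G(\lambda_{\rm sm})\ge\Psi_p\Big(\sqrt{1-\textstyle\prod_i\xi_i^{1/2}}\Big).
$$

These bounds are always positive, never decrease when a prompt is added, and converge to the full gain $\log(1/p)$ as $k\to\infty$. The right side of (2) never exceeds $1-p$.

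**Information gain of majority vote without independence.** Independence of the neighbors does not follow from smoothness. Take two well-separated clusters of equal mass with $\Pr(y=1)=0.8$ and $0.2$, as in the synthetic experiments of [1], and let $n\gg k$. Then $M\approx0.68$. With one prompt of accuracy $0.8$, an LM error has $p=0.2$, and the right side of (2) tends to $0.8$ as $k$ grows. Yet the neighbors can reveal no more about $y_0$ than its cluster does, so the gain is at most $\Psi_{0.2}(0.6)<0.49$. The next theorem gives the correct guarantee.

**Theorem 5.2.** *Assume (A1) and (A2). Put $a=\max_ia_i$ and*
$$
r_k=g_k(a)-2(1-M)\max_{0\le t\le1}\frac{g_k(a)+g_k(at)}{1+t}.
$$
*Then $\Gamma_k(\lambda_{\rm sm})\ge\Psi_p((r_k)_+)$, with equality for $m=1$ and every odd $k$. For every fixed $m$ and $W_\pm$,*
$$
\lim_{k\to\infty}\Gamma_k(\lambda_{\rm sm})=\Psi_p\big((4M-3)_+\big).
$$

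Thus, for $M\le3/4$, a large majority vote can be useless even when the LM is almost perfect.

**The optimal information gain.** Our main result shows that this loss is caused by the threshold, and identifies the best possible guarantee. Define

$$
\ell_+=\frac{M}{pM+q(1-M)},\qquad \ell_-=\frac{1-M}{p(1-M)+qM},
$$
$$
C_{p,M}=\frac M2\Big(1-\frac{\ell_-}{\ell_+}\Big)^2+\frac{1-M}{2}\Big(\frac{\log(\ell_+/\ell_-)-p(\ell_+-\ell_-)}{1-p\ell_-}\Big)^2 .
$$

**Theorem 5.3.** *Assume (A1) and (A2), and let $p\in(0,1)$.*

*(a) Let $s=\max_c\mathbb E[y_1y_2\mid y_0=c]$, with $s=1$ if $k=1$. For every $k$,*
$$
G(Z)\ge\Psi_p\Big(\mu\sqrt{\frac{k\rho}{1+(k-1)\rho s}}\Big)\ge\Psi_p\Big(\mu\sqrt{\frac{k\rho}{1+(k-1)\rho}}\Big).
$$

*(b) For every $k$, we have $\Gamma_k^*\le\big(1-(1-\rho)^{2k}\big)\Psi_p(\mu)$. Consequently,*
$$
q^2\mu^2\min\{1,k\rho\}\le\Gamma_k(Z)\le\Gamma_k^*\le2\log(1/p)\,\mu^2\min\{1,k\rho\}.
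$$

*(c) For fixed $p,M,W_\pm$, as $k\to\infty$,*
$$
\Gamma_k^*=\Psi_p(2M-1)-\frac{C_{p,M}}{\kappa k}+o(1/k).
$$
*The same expansion holds for $\Gamma_k(Z^*)$.*

The theorem separates the roles of the parameters.

* **Smoothness:** Every $M>1/2$ guarantees a positive gain. For a given $p$, smoothness alone determines the limiting guarantee.
* **Prompt quality:** The prompts determine how many neighbors are needed, namely on the order of $1/\rho$. For independent prompts of equal accuracy, the coefficient of $1/k$ decays exponentially in $m$.
* **Dependence between neighbors:** The parameter $s$ ranges from $\mu^2$, for independent neighbors with agreement exactly $M$, up to $1$. In the two-cluster example $\mu=s=0.36$, and the first bound in (a) converges to the true limit $\Psi_p(0.6)$.
* **Several embeddings:** Further votes cannot decrease (1). The lower bounds therefore hold for any number of embeddings, with $M$ taken from the smoothest one.

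**The cost of a three-valued vote.** Standard label models accept sources with values in $\{-1,0,1\}$. A single such source can reach the optimal limit, but not the optimal rate.

**Theorem 5.4.** *Assume (A1) and (A2). The random-threshold vote has gain at least $\Psi_p\big((\mu-(k\rho)^{-1/2})_+\big)$. Conversely, there is $c_*=c_*(p,M,W_\pm)>0$ such that, for every $k$, every randomized rule $V$ with at most three values satisfies*
$$
\Gamma_k(V)\le\Psi_p(\mu)-c_*/\sqrt k.
$$

## 6 Results

We evaluate the bounds on the worked example of [1], which has $m=1$, $k=10$, $p=0.25$ and neighborhood accuracy $0.7$. With balanced classes, this corresponds to LM accuracy $0.75$ and $M=0.9$. Entries are in nats and are rounded.

| Bound | Rule | Independent neighbors assumed | $k=10$ | $k\to\infty$ |
|---|---|---|---|---|
| (2), from [1] | majority | yes | 0.076 | 0.75 |
| Theorem 5.1 | majority | yes | 0.80 | 1.39 |
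| Theorem 5.2 | majority | no | 0.60 | 0.43 |
| Theorem 5.3(a), $s=1$ | soft | no | 0.59 | 0.79 |

At $k=10$, the guarantee for majority vote improves about eightfold even after independence is dropped. For one prompt the soft vote determines the majority vote, so it inherits that guarantee as well.

## 7 Conclusion

We have determined how much information a smooth embedding guarantees to prediction smoothing, and which rules secure it. Three limitations remain. Assumption (A1) excludes LM errors that cluster in embedding space. As in [1], the gain concerns irreducible error and leaves out the cost of estimating the label model. Finally, our worst cases range over all dimensions and sample sizes, so better guarantees may hold in a fixed low dimension.

## A Notation

| Symbol | Meaning |
|---|---|
| $W_t$ | $\frac{1+t}2W_++\frac{1-t}2W_-$, for $t\in[-1,1]$ |
| $\mathbb E_t,\ \Pr_t$ | Expectation and probability when the $k$ neighbor predictions are i.i.d. with law $W_t$ |
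| Admissible pair $\nu$ | Two probability laws $\nu_\pm$ on $[-1,1]$ with means $\pm\mu$ |
| $\nu^0$ | The admissible pair $\nu^0_\pm=M\delta_{\pm1}+(1-M)\delta_{\mp1}$ |
| $G_\nu(S)$ | The value of (1) when the neighbor predictions have law $\int W_t^{\otimes k}\,d\nu_c(t)$ given $y_0=c$ |
| $\bar f$ | The chord of a function $f$ on $[-1,1]$: the affine function that agrees with $f$ at $\pm1$ |

## B Proofs

### B.1 Preliminaries

The first lemma uses a standard conditioning argument for nearest neighbors; see, for example, [18].

**Lemma B.1.** *Under (A1) and (A2) there is a random $\eta\in[-1,1]$ such that, given $(y_0,\eta)$, the neighbor labels are i.i.d. with mean $\eta$ and the neighbor predictions are i.i.d. with law $W_\eta$. Hence $\mathbb E[c\eta\mid y_0=c]\ge\mu$ and $\mathbb E[\eta^2\mid y_0=c]\le s$.*

*Proof.* Give each sample the key (distance to $x_0$, mark), ordered lexicographically. The keys have no atoms. Condition on $x_0$, $y_0$ and the $(k+1)$-st smallest key. The $k$ samples with smaller keys, in random order, are then i.i.d. from the population conditioned on having a smaller key. Let $\eta$ be the mean label under this conditional law. By (A1), a sample's predictions are independent of its key given its label, so they have law $W_\eta$. The two inequalities follow from (A2) and the definition of $s$. ∎

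The converse uses hubs, which are points that lie in many neighbor lists (cf. [19]).

**Lemma B.2.** *For every admissible $\nu$ and every rule $S$, we have $\Gamma_k(S)\le G_\nu(S)$. The witnessing instances can have any positive class prior. In them, all $k$ neighbors lie within distance $1$ with probability tending to one, and two independent samples satisfy*
$$
\Pr(\tilde y=c\mid y=c,\ \|E(x)-E(\tilde x)\|\le\varepsilon)\ge M\qquad(0<\varepsilon\le1).
$$

*Proof.* Only the first $k$ moments of $\nu_c$ matter, so by Carathéodory's theorem we may assume that $\nu_c$ has finite support. The divergence (1) is continuous in $(P_+,P_-)$. Mixing $\nu_c$ with a small multiple of $\delta_c$, it therefore suffices to treat laws with means $\pm(2M'-1)$, where $M'>M$.

Let $\pi_\pm$ be the prior and let $\alpha>0$ be small. Set $n=\lceil\alpha^{-2}\rceil$ and $N=\lceil\alpha^{-3}\rceil$. In $\mathbb R^{N+1}$, consider two *hubs* $\pm\frac12e_0$ and $N$ *spokes* $\frac{\sqrt3}2e_j$, $1\le j\le N$. Each hub is at distance $1$ from every other point, and distinct spokes are at distance $\sqrt{3/2}$.

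For each class $c$ and each atom $t$ of $\nu_c$, place one copy of this configuration, far from all the other copies. Its hubs have labels $\pm1$ and masses $\frac{\alpha}{\pi_c}\frac{1\pm t}2$. Its spokes have label $c$ and mass $\pi'_c\nu_c(\{t\})/N$ each. Here $\pi_c'=\pi_c-O(\alpha)$ is chosen so that class $c$ has total mass $\pi_c$. Draw the predictions according to (A1).

Let $\alpha\to0$. With probability tending to one, $x_0$ is a spoke, no other sample falls on that spoke, and at least $k$ samples fall on the hubs of its copy. On this event the neighbors are selected among those hub samples by their marks alone, so their labels are i.i.d. with mean $t$. Given $y_0=c$, the law of $t$ tends to $\nu_c$. Thus (A2) holds for small $\alpha$, and $G(S)\to G_\nu(S)$.

Two samples at distance less than $1$ have the same location, and hence the same label. Among ordered pairs at distance at most $1$, the hub–spoke pairs with labels $(c,c)$ have mass $2\alpha M'+O(\alpha^2)$. Those with labels $(c,-c)$ have mass $2\alpha(1-M')+O(\alpha^2)$. All other pairs have total mass $O(\alpha^2)$. The conditional probability at $\varepsilon=1$ therefore tends to $M'>M$. ∎

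**Lemma B.3.** *The ratio $\Psi_p(r)/r^2$ is nondecreasing on $(0,1]$ and lies between $2q^2$ and $\log(1/p)$.*

*Proof.* With $d=q-p$, expanding the logarithms gives
$$
\Psi_p(r)=\sum_{j\ge1}\frac{1+2jd^{2j-1}+(2j-1)d^{2j}}{2j(2j-1)}\,r^{2j}.
$$
Every coefficient is nonnegative by the AM–GM inequality. The first is $(1+d)^2/2=2q^2$, and $\Psi_p(1)=\log(1/p)$. ∎

**Lemma B.4.** *Let $r\in[0,1]$. Suppose a real function $T$ of $S$ satisfies $\pm\mathbb E_{P_\pm}T\ge r$ and $\mathbb E_{P_\pm}T^2\le1$. Then $G(S)\ge\Psi_p(r)$.*

*Proof.* Put $Q_u=(1-u)P_++uP_-$ and $I(u)=\sum(P_+-P_-)^2/Q_u$. Differentiating $\mathrm{KL}(P_+\|Q_u)$ in $u$ gives $G(S)=\int_0^q uI(u)\,du$, as in [15, Theorem 1].

Fix $u\in(0,1)$, and set $z=(1-2u)r$, $A=2r/(1-z^2)$ and $r_\pm=\pm\mathbb E_{P_\pm}T$. Every function $f$ satisfies $I(u)\ge2\sum(P_+-P_-)f-\sum Q_uf^2$. The choice $f=A(T-z)$ gives
$$
I(u)\ge2A(r_++r_-)-A^2(1+z^2)+2A^2z\big((1-u)r_+-ur_-\big).
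$$
The coefficient of $r_\pm$ on the right is $2A(1\pm rz)/(1-z^2)\ge0$. We may therefore replace both $r_\pm$ by $r$, which gives $I(u)\ge4r^2/(1-z^2)$. This is exactly the value of $I(u)$ for a symmetric bit of correlation $r$. Integrating finishes the proof. ∎

**Symmetric pairs.** Suppose $P_-(v)=P_+(-v)$. Put $P_0=(P_++P_-)/2$, write $P_\pm=P_0(1\pm R_P)$, and let $\rho_P=\mathbb E_{P_0}R_P^2$. The law of $R_P$ under $P_0$ is symmetric about zero, so
$$
\mathbb E_{P_\pm}R_P=\pm\rho_P,\qquad \mathbb E_{P_\pm}R_P^2=\rho_P.\tag{3}
$$
The Bhattacharyya coefficient $B_P=\sum\sqrt{P_+P_-}=\mathbb E_{P_0}\sqrt{1-R_P^2}$ is multiplicative over independent coordinates. The inequality $x\le\sqrt x$ on $[0,1]$ and Jensen's inequality give
$$
1-\rho_P\le B_P\le\sqrt{1-\rho_P}.\tag{4}
$$
For the pair $W_\pm$, the quantities $R_P$ and $\rho_P$ are the $R$ and $\rho$ of Section 4.

### B.2 Proof of Theorem 5.1

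Let $j=\lceil k/2\rceil$. Deleting a random one of $2j$ signs preserves a strict majority and breaks a tie fairly, so $g_{2j}=g_{2j-1}$. Differentiating the binomial tail gives $g_k'(b)=c_j(1-b^2)^{j-1}$ for a constant $c_j>0$. Thus $g_k$ is odd and increasing, and it is concave on $[0,1]$.

The function $F(b)=g_k(b)^2-1+(1-b^2)^j$ vanishes at $0$ and $1$, and
$$
F'(b)=2b(1-b^2)^{j-1}\big(c_jg_k(b)/b-j\big).
$$
The last factor is nonincreasing, so $F'$ can change sign only from positive to negative. Hence $F\ge0$ on $[0,1]$, and
$$
1-g_k(b_i)^2\le(1-b_i^2)^j\le e^{-kb_i^2/2}=\xi_i.\tag{5}
$$

*(a)* The majority is monotone in each prediction, so $\mathbb E[c\,\lambda_{\rm sm}[i]\mid y_0=c]\ge g_k(b_i)$. Lemma B.4 and (5) give the two inequalities. Put $\xi=\min_i\xi_i$. For $q\ge1/2$, Lemma B.3 gives
$$
\Psi_p(\sqrt{1-\xi})\ge2q^2(1-\xi)\ge q(1-\xi)>q(1-2\xi)\ge2q\Big[\prod_i(1-\xi_i)-\frac12\Big].
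$$

*(b)* Replace each abstention by a fair sign. This yields independent symmetric bits with correlations at least $g_k(b_i)$. Independent flips reduce the correlations to exactly $g_k(b_i)$. Neither step increases (1), by data processing, and neither is needed in the stated equality case.

Let $P_\pm$ now denote the laws of these bits. By (3), Lemma B.4 applies to $R_P/\sqrt{\rho_P}$ with $r=\sqrt{\rho_P}$. By (4) and (5),
$$
1-\rho_P\le\prod_i\sqrt{1-g_k(b_i)^2}\le\prod_i\xi_i^{1/2}.\qquad∎
$$

*Remark.* The statement in [1] uses the average accuracy of the $k$ neighbors, while its proof uses the smallest. For an i.i.d. dataset with independent neighbors the two agree. Indeed, suppose the predictions, sorted by distance, are independent given $y_0$, with means $u_j$ whose average is $u$. Two randomly ordered neighbors then have conditional covariance $-\sum_j(u_j-u)^2/(k(k-1))$. The conditioning in Lemma B.1 shows that this covariance is nonnegative, so all $u_j$ are equal.

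### B.3 Proof of Theorem 5.2

Put $h(t)=g_k(at)$. Let $\sigma$ be the maximum in the definition of $r_k$, attained at $t^*$. Then
$$
h(t)\ge h(1)-\sigma(1-t)\qquad(-1\le t\le1),\tag{6}
$$
with equality at $-t^*$ and at $1$. For $t\le0$, this follows from the definition of $\sigma$, since $h$ is odd. For $t\ge0$, it follows from $h(t)\ge th(1)$ and $\sigma\ge h(1)$.

For the most accurate prompt $i$, Lemma B.1 and (6) give
$$
\mathbb E[c\,\lambda_{\rm sm}[i]\mid y_0=c]=\mathbb E[h(c\eta)\mid y_0=c]\ge h(1)-\sigma(1-\mu)=r_k.
$$
Lemma B.4 proves the lower bound when $r_k\ge0$, and the bound is trivial otherwise.

In the constructions below, $\nu_-$ is the reflection of $\nu_+$. Suppose $m=1$ and $k$ is odd. The vote is then a symmetric bit of correlation $\int h\,d\nu_+$. The law on $\{-t^*,1\}$ with mean $\mu$ makes this correlation equal to $r_k$. If $r_k<0$, a suitable mixture of that law with $\delta_\mu$ makes it zero, since $h(\mu)>0$. Lemma B.2 gives equality in both cases.

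Now let $m$ be arbitrary and $k\to\infty$. Since $h(1)\to1$ and $\sigma\le2$, we have $\liminf r_k\ge4M-3$. For the upper bound, fix $t\in(0,1]$ and let $\nu_+$ be the law on $\{-t,1\}$ with mean $\mu$. It gives mass $w=(\mu+t)/(1+t)$ to $1$. By the law of large numbers, all $m$ votes equal the sign of the hidden mean with probability tending to one. Hence $G_\nu(\lambda_{\rm sm})\to\Psi_p(|2w-1|)$.

If $\mu<1/2$, choose $t=1-2\mu$, so that $w=1/2$. Otherwise let $t\downarrow0$, so that $2w-1\to4M-3$. Lemma B.2 completes the proof. ∎

### B.4 Proof of Theorem 5.3

**Part (a).** By (3), $\mathbb E_tZ=t$ and $\mathbb E_tZ^2=\frac1{k\rho}+\frac{k-1}kt^2$. Lemma B.1 therefore gives
$$
\mathbb E[cZ\mid y_0=c]\ge\mu,\qquad \mathbb E[Z^2\mid y_0=c]\le\frac{1+(k-1)\rho s}{k\rho}.
$$
Divide $Z$ by the square root of the last bound and apply Lemma B.4. The second inequality holds because $s\le1$.

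**Part (b).** By Lemma B.2 and data processing, $\Gamma_k^*$ is at most the gain of the full list of neighbor predictions under $\nu^0$. Let $P_0$ and $R_P$ belong to the symmetric pair $W_\pm^{\otimes k}$. Under $\nu^0$, the list has laws $P_0(1\pm\mu R_P)$. Since $R_P$ is symmetric under $P_0$, its gain is $\mathbb E_{P_0}\Psi_p(\mu|R_P|)$. By Lemma B.3, this is at most $\rho_P\Psi_p(\mu)$. Two applications of (4) give
$$
1-\rho_P\ge B_W^{2k}\ge(1-\rho)^{2k}.
$$
The final chain of inequalities follows from part (a), Lemma B.3, and the bounds
$$
\frac{k\rho}{1+(k-1)\rho}\ge\frac12\min\{1,k\rho\},\qquad 1-(1-\rho)^{2k}\le2\min\{1,k\rho\}.
$$

**Part (c): a dual formula.** For $u>0$, let $\psi(u)=\log u-p(u-1)$ and $\phi(u)=-q(u-1)$. Maximizing separately at each value of $S$ gives
$$
G(S)=\sup_{\ell>0}\big\{\mathbb E_{P_+}\psi(\ell(S))+\mathbb E_{P_-}\phi(\ell(S))\big\}.\tag{7}
$$
Write $J(\nu,\ell)$ for the expression in braces under the pair $\nu$. We have $0<\ell_-<1<\ell_+<1/p$, and $\psi$ is strictly increasing and strictly concave on $(0,1/p)$. Define the nonnegative functions
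$$
d_+(u)=M\Big(\frac u{\ell_+}-1-\log\frac u{\ell_+}\Big),\qquad d_-(u)=(1-M)\Big(\frac u{\ell_-}-1-\log\frac u{\ell_-}\Big).
$$
Direct substitution shows that
$$
M\psi+(1-M)\phi=c_+-d_+,\qquad(1-M)\psi+M\phi=c_--d_-,\tag{8}
$$
where $c_\pm$ are constants with $c_++c_-=M\log\ell_++(1-M)\log\ell_-=\Psi_p(\mu)$. Hence
$$
J(\nu^0,\ell)=\Psi_p(\mu)-\mathbb E_1d_+(\ell(S))-\mathbb E_{-1}d_-(\ell(S)).\tag{9}
$$
Put $\theta_+=\psi(\ell_+)-\psi(\ell_-)$ and $\theta_-=q(\ell_+-\ell_-)$. Both are positive.

**Part (c): lower bound.** We construct a test function for which $\nu^0$ is the worst case up to $o(1/k)$.

Let $L$ be the affine function with $L(\pm1)=\ell_\pm$. Let $K:[-1,1]\to[\ell_-,\ell_+]$ be the smooth function for which $K(\pm1)=\ell_\pm$ and $\psi\circ K$ is affine. Strict concavity of $\psi$ gives $K<L$ on $(-1,1)$. Set
$$
\ell(t)=\frac{1+t}2L(t)+\frac{1-t}2K(t),
$$
and extend $\ell$ to a smooth positive function on $\mathbb R$. On $(-1,1)$ we have $K<\ell<L$, so both $\psi\circ\ell$ and $\phi\circ\ell$ lie strictly above their chords there. At the endpoints, $\ell'(1)=L'(1)$ and $\ell'(-1)=K'(-1)$. Thus
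$$
\frac{\ell'(1)}{\ell_+}=\frac12\Big(1-\frac{\ell_-}{\ell_+}\Big),\qquad\frac{\ell'(-1)}{\ell_-}=\frac{\theta_+}{2(1-p\ell_-)}.\tag{10}
$$

Let $f_+(t)=\mathbb E_t\psi(\ell(Z^*))$ and $f_-(t)=\mathbb E_t\phi(\ell(Z^*))$. Under $\mathbb E_t$, the vector $(Z,Z_+,Z_-)$ is an average of $k$ bounded i.i.d. vectors with mean $(t,t,t)$. The vote $Z^*$ is a polynomial in this vector and equals $t$ at the mean. Taylor's theorem gives, uniformly in $t\in[-1,1]$,
$$
f_+(t)=\psi(\ell(t))+b(t)/k+O(k^{-3/2}),
$$
where $b$ is continuous and does not depend on $k$. Therefore
$$
k(f_+-\bar f_+)=k\big(\psi\circ\ell-\overline{\psi\circ\ell}\big)+(b-\bar b)+O(k^{-1/2}).
$$
The first term is nonnegative, and it tends to infinity uniformly on compact subsets of $(-1,1)$. The second is continuous and vanishes at $\pm1$. It follows that $f_+\ge\bar f_+-o(1/k)$ uniformly on $[-1,1]$. The same argument applies to $f_-$.

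The slopes of $\bar f_+$ and $\bar f_-$ tend to $\theta_+/2>0$ and $-\theta_-/2<0$. For large $k$, formula (7) and Lemma B.1 now give, uniformly over all instances,
$$
G(Z^*)\ge\bar f_+(\mu)+\bar f_-(-\mu)-o(1/k)=J(\nu^0,\ell)-o(1/k).
$$

It remains to evaluate (9). We have
$$
Z^*-1=(Z_+-1)+\tfrac12(1-Z)(Z_--Z_+).
$$
Under $\mathbb E_1$, the first term has second moment $4/(\kappa k)$ and the second has $L^2$ norm $O(1/k)$. Moreover, $\mathbb E_1|Z^*-1|^3=O(k^{-3/2})$. Expanding $d_+\circ\ell$ at its minimum, and arguing in the same way at $-1$, we get
$$
\mathbb E_1d_+(\ell(Z^*))=\frac{2M}{\kappa k}\Big(\frac{\ell'(1)}{\ell_+}\Big)^2+o(1/k),
$$
$$
\mathbb E_{-1}d_-(\ell(Z^*))=\frac{2(1-M)}{\kappa k}\Big(\frac{\ell'(-1)}{\ell_-}\Big)^2+o(1/k).
$$
By (10), these sum to $C_{p,M}/(\kappa k)+o(1/k)$. This proves the lower bound on $\Gamma_k(Z^*)$.

**Part (c): upper bound.** We move the two minority atoms of $\nu^0$ inward by a distance of order $1/k$. Fix $u_\pm>0$. For large $k$, set
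$$
\nu_\pm=M_\pm\delta_{\pm1}+(1-M_\pm)\delta_{\mp(1-2u_\pm/k)},\qquad1-M_\pm=\frac{1-M}{1-u_\pm/k}.
$$
This pair is admissible, and $M_\pm=M-(1-M)u_\pm/k+O(k^{-2})$.

Reveal all the neighbor predictions and the sign of the hidden mean. This can only increase the gain. By Lemma B.2 and the chain rule for relative entropy,
$$
\Gamma_k^*\le\mathrm{kl}\big(M_+\,\|\,pM_++q(1-M_-)\big)+M_+T_1+(1-M_+)T_2.\tag{11}
$$
Here $\mathrm{kl}$ is binary relative entropy. Each $T_i$ has the form $\mathrm{KL}(P\|(1-w)P+wP')$, with the following data.

| | $P$ | $P'$ | $\lim_k w$ |
|---|---|---|---|
| $T_1$ | $W_1^{\otimes k}$ | $W_{1-2u_-/k}^{\otimes k}$ | $1-p\ell_+$ |
| $T_2$ | $W_{-1+2u_+/k}^{\otimes k}$ | $W_{-1}^{\otimes k}$ | $1-p\ell_-$ |

At $M_+=M_-=M$, the first term of (11) equals $\Psi_p(\mu)$, and its partial derivatives in $M_\pm$ are $\theta_\pm$.

To estimate $T_i$, let $u$ be the relevant $u_\pm$ and put $X=P'/P-1$. Under $P$ we have $\mathbb EX=0$ and
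$$
\mathbb EX^2=\Big(1+\frac{(\kappa+o(1))u^2}{k^2}\Big)^k-1=\frac{\kappa u^2}k+o(1/k).
$$
Because $W_\pm>0$, the variable $\log(1+X)$ is a sum of $k$ independent terms, each of size $O(1/k)$ and with mean $O(k^{-2})$. Hence $1+X$ is bounded above and away from zero, and $\mathbb E|X|^3=O(k^{-3/2})$. Thus
$$
T_i=-\mathbb E\log(1+wX)=\frac{w^2\kappa u^2}{2k}+o(1/k).
$$
Substituting into (11) gives
$$
\limsup_k\,k\big(\Gamma_k^*-\Psi_p(\mu)\big)\le-(1-M)(\theta_+u_++\theta_-u_-)+\frac\kappa2\Big[M(1-p\ell_+)^2u_-^2+(1-M)(1-p\ell_-)^2u_+^2\Big].
$$
The minimum of the right side over $u_\pm>0$ is
$$
-\frac1{2\kappa}\Big[\frac{(1-M)^2\theta_-^2}{M(1-p\ell_+)^2}+\frac{(1-M)\theta_+^2}{(1-p\ell_-)^2}\Big].
$$
Since $1-p\ell_+=q(1-M)\ell_+/M$, this equals $-C_{p,M}/\kappa$. As $\Gamma_k(Z^*)\le\Gamma_k^*$, both expansions follow. ∎

### B.5 Proof of Theorem 5.4

**The random-threshold vote.** Given $Z$, the mean of $V=\operatorname{sign}(Z-U)$ is $Z$ clipped to $[-1,1]$. Hence $|\mathbb E_tV-t|\le\mathbb E_t|Z-t|\le(k\rho)^{-1/2}$. Lemmas B.1 and B.4 give the claim.

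**The converse.** Let $V$ have at most three values, and take any $\epsilon>\Psi_p(\mu)-\Gamma_k(V)$. We show that $\epsilon\ge c_*/\sqrt k$. Below, $C$ denotes constants that depend only on $p,M,W_\pm$.

The admissible pairs form a convex, weakly compact set. The function $J(\nu,\ell)$ is affine and continuous in $\nu$, and it is concave and continuous in $\ell\in(0,\infty)^3$. Under these conditions, Sion's theorem [20] gives $\min_\nu\sup_\ell J=\sup_\ell\min_\nu J$. By (7) and Lemma B.2, there is therefore a single $\ell$ such that
$$
J(\nu,\ell)\ge\Psi_p(\mu)-\epsilon\quad\text{for all admissible }\nu.
$$
Put $D_\pm(t)=\mathbb E_td_\pm(\ell(V))\ge0$. Taking $\nu=\nu^0$ and using (9), we obtain
$$
D_+(1)+D_-(-1)\le\epsilon.\tag{12}
$$

Next, add the signed measure $\delta_t-\frac{1+t}2\delta_1-\frac{1-t}2\delta_{-1}$ to $\nu^0_+$ with weight $M(1-M)$, and to $\nu^0_-$ with weight $(1-M)^2$. The resulting pair is admissible. By (8), this changes $J$ by $-(1-M)(D_+(t)-\bar D_+(t))$. Exchanging the two weights gives the same statement for $D_-$. Since $J(\nu^0,\ell)\le\Psi_p(\mu)$, we conclude that
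$$
D_\pm(t)\le\bar D_\pm(t)+\frac{\epsilon}{1-M}\qquad(-1\le t\le1).\tag{13}
$$

The functions $d_\pm$ have different zeros. Both grow like $-\log u$ at zero and linearly at infinity. Hence there are $c_0>0$ and $C$ such that
$$
\max(d_+,d_-)\ge c_0,\qquad d_\mp\le C(1+d_\pm)\qquad\text{on }(0,\infty).\tag{14}
$$
If $\epsilon\ge c_0$ we are done, so assume $\epsilon<c_0$. The two sets $\{v:d_\pm(\ell(v))<c_0\}$ are nonempty by (12) and disjoint by (14). As $V$ has at most three values, one of them is a singleton $\{v\}$. Suppose it is the set for $d_+$. The other case is identical after reflecting $t$, because (12)–(14) are symmetric.

Let $e(t)=\Pr_t(V\ne v)$, so that $e(t)\le D_+(t)/c_0$. Put $u=k^{-1/2}$. By (12) and (14), $D_+(-1)\le C$. Then (12) and (13) give
$$
e(1)\le C\epsilon,\qquad e(1-2u)\le C(u+\epsilon).\tag{15}
$$
Let $A=d_-(\ell(v))$, which is at least $c_0$ by (14). Again by (14),
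$$
D_-(1)\le A+C\big(e(1)+D_+(1)\big)\le A+C\epsilon.
$$
Applying (13) to $D_-$ at $1-u$ gives
$$
(1-e(1-u))A\le D_-(1-u)\le(1-u/2)A+C\epsilon,
$$
and therefore
$$
e(1-u)\ge u/2-C\epsilon.\tag{16}
$$

Finally, we have pointwise
$$
W_{1-u}^2=W_1W_{1-2u}+\tfrac14u^2(W_+-W_-)^2\le(1+C/k)\,W_1W_{1-2u}.
$$
Taking $k$-fold products and applying the Cauchy–Schwarz inequality gives
$$
e(1-u)^2\le(1+C/k)^k\,e(1)\,e(1-2u).
$$
Together with (15) and (16), this yields $(u/2-C\epsilon)_+^2\le C\epsilon(u+\epsilon)$. After division by $u^2$, the inequality fails whenever $\epsilon/u$ is below a sufficiently small constant. Hence $\epsilon\ge c_*/\sqrt k$. ∎
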